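# A Short Proof of the Sequential Bargaining Solution for Mobile Data Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) can relieve its network by paying access point owners (APOs) to carry part of its traffic. Gao, Iosifidis, Huang, Tassiulas and Li modeled this market by one-to-many Nash bargaining, where each negotiation takes the traffic assigned to the other APOs as given. Their main theorem says that sequential bargaining maximizes social welfare and gives each APO half of an averaged marginal contribution. We give a short proof under the same solution concept, without backward induction. A failed negotiation costs the MNO exactly what the APO would have gained. Welfare is therefore the MNO's payoff plus a signed sum of APO payoffs, and averaging over the signs gives the theorem's formula. The proof covers every increasing, convex, differentiable serving cost, whereas the original efficiency argument also assumes that the cost is additive.

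## I. Introduction

### A. Background and Motivations

Offloading cellular traffic to third-party WiFi or femtocell access points saves money for the MNO and imposes costs on the APOs. The parties must settle how much traffic to move and how to divide the savings. Gao et al. [1] answer both questions for an MNO that meets $N$ APOs in a fixed order. According to their Theorem 1, the traffic is socially optimal, and each APO receives half of its marginal contribution to welfare, averaged over all subsets of the APOs that follow it.

The proof in [1] has two parts. Efficiency is obtained by assuming an additive serving cost, which decouples the negotiations. The payoffs are obtained by solving the last two steps and then carrying two closed formulas, one for the APO and one for the MNO, through a backward induction.

Both parts can be shortened. The first also needs strengthening: a continuous additive cost is linear, and with a linear cost the bargaining order has no effect.

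### B. Contributions

Write $I_n=1$ if negotiation $n$ succeeds and $I_n=0$ if it fails. Let $\pi_n$ be the APO's payoff from success, which depends on $I_1,\dots,I_{n-1}$ only. Nash bargaining equalizes the gains of the two sides, so each failure lowers the MNO's payoff by $\pi_n$ from its all-agreement value $U^*$. Each success gives $\pi_n$ to an APO. Adding up all payoffs,

$$\text{welfare}=U^*\pm\pi_1\pm\pi_2\pm\cdots\pm\pi_N,$$

with a plus sign for each success and a minus sign for each failure. Averaging over the signs after position $n$ deletes all later terms. Comparing the two signs at position $n$ then isolates $\pi_n$.

This observation leads to the following contributions.

- We derive the payoffs of all APOs, after all histories, from this one identity. No formula has to be guessed, and no disagreement point has to be evaluated.
- We prove existence and efficiency for convex differentiable costs without additivity, and show that every negotiation is individually rational. The concurrent solution [1, Theorem 2] follows from the same lemmas.

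Both results use the convention of [1] that a negotiation treats the other APOs' traffic as fixed. Appendix B shows that efficiency can fail if this convention is dropped.

Section II discusses earlier work and Section III gives the model. Sections IV and V treat one APO and many APOs, and Section VI concludes. The complete proof of the main theorem is in Appendices C–F and uses no result of [1].

## II. Literature Review

### A. Mobile Data Offloading

The model and the statements of the theorems and properties below are due to [1], which contains the only earlier proof of the main theorem known to us. That paper interprets its final formula as an expectation in which each later APO agrees with probability $1/2$. It also uses diminishing marginal welfare to check individual rationality in the last two steps, an idea we reuse in Lemma 2(b).

Yu, Cheung and Huang [2] study a related model of WiFi deployment with cooperation costs. Negotiations there may fail, and the solution is again computed by backward induction.

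### B. Nash Bargaining Theory

The two-person solution is due to Nash [3]. Ordered bargaining with a common party was studied before [1] by Moresi, Salop and Sarafidis [4], whose paper we know only at second hand. Solving each bilateral problem with the other contracts fixed is the approach of Horn and Wolinsky [5]. When later contracts instead react to earlier ones, the outcome is known to be inefficient in general; see Marx and Shaffer [6] and Münster and Reisinger [7].

Our tools are classical. Lemma 1 is the equal split of a transferable surplus, and Lemma 2(a) is the first-order test for a concave maximum. The signed sum is a Haar expansion [8], the same representation that underlies replication in the binomial option pricing model [9]. What we add is the observation that the bargaining conditions produce this expansion directly, with the APO payoffs as its coefficients.

## III. System Model

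### A. System Description

There is one MNO and a set $\mathcal N=\{1,\dots,N\}$ of APOs with disjoint coverage areas. The cellular traffic is $S_n\ge0$ in area $n$ and $S_0\ge 0$ elsewhere, with cellular transmission efficiencies $\theta_n,\theta_0>0$. APO $n$ has resource $B_n\ge0$ and transmission efficiency $\phi_n>0$.

A contract with APO $n$ consists of a payment $z_n\ge0$ and an amount of traffic

$$x_n\in\mathcal X_n=[0,\min\{S_n,\phi_nB_n\}].$$

Let $\mathcal X=\prod_n\mathcal X_n$. We write $(t,\boldsymbol x_{-n})$ for the profile $\boldsymbol x$ with its $n$th entry replaced by $t$.

### B. MNO Modeling

The MNO consumes $b(\boldsymbol x)=S_0/\theta_0+\sum_n(S_n-x_n)/\theta_n$ units of resource. Its serving cost $C$ is increasing, convex and differentiable. Its payoff is

$$C(b(\boldsymbol 0))-C(b(\boldsymbol x))-\sum_n z_n.$$

### C. APO Modeling

APO $n$ has its own random demand $\xi_n\ge0$, which has a density and distribution function $F_n$. Its unit revenue and unit cost satisfy $w_n\ge c_n\ge0$. Its payoff is $Q_n(x_n)+z_n$, where

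$$Q_n(t)=(w_n-c_n)\,\mathbf E\big[\min\{B_n-t/\phi_n,\xi_n\}-\min\{B_n,\xi_n\}\big]-c_nt/\phi_n .$$

We have $Q_n(0)=0$, and

$$Q_n'(t)=-\big[c_n+(w_n-c_n)\big(1-F_n(B_n-t/\phi_n)\big)\big]/\phi_n$$

is nonpositive and nonincreasing. So $Q_n$ is differentiable, concave and nonpositive on $\mathcal X_n$.

We describe a contract by its traffic $t$ and the APO's payoff $v$. The payment is then $v-Q_n(t)$, which is nonnegative whenever $v\ge0$.

### D. Social Welfare

The sum of all payoffs is

$$\Psi(\boldsymbol x)=C(b(\boldsymbol 0))-C(b(\boldsymbol x))+\sum_nQ_n(x_n).\tag{1}$$

This function is concave and differentiable, and it attains its maximum on the compact box $\mathcal X$. We call its maximizers *socially optimal*. The assumptions of this section hold throughout the paper.

## IV. A Simple One-to-One Bargaining

**Definition 1 (Nash Bargaining Solution, NBS [3]).** A player's *gain* from an agreement is its payoff minus its disagreement payoff. An NBS is an agreement that maximizes the product of the two gains, subject to both being nonnegative.

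Every negotiation below has the following form.

**Lemma 1 (One-to-One NBS).** *Let $g$ be a real function on a set $T$. Suppose that an agreement $(t,v)\in T\times\mathbb R$ yields the gains $g(t)-v$ and $v$. Then $(t,v)$ is an NBS if and only if $t$ maximizes $g$ and $v=g(t)/2\ge0$.*

Thus the two sides maximize their joint gain and halve it. When $T$ is a single point, they bargain over the payoff only.

## V. One-to-Many Bargaining

A *record* is a vector $I\in\{0,1\}^N$ showing which APOs have agreed. Under a profile $\boldsymbol x$, it produces the traffic $I\boldsymbol x=(I_1x_1,\dots,I_Nx_N)$. For $h\in\{0,1\}^{n-1}$ and $J\in\{0,1\}^{N-n}$, the *marginal social welfare* of APO $n$ is

$$\Delta_n(h,J)=\Psi\big((h,1,J)\boldsymbol x\big)-\Psi\big((h,0,J)\boldsymbol x\big).\tag{2}$$

### A. Traffic Offloading Profile under the NBS

By Lemma 1, a pair that takes the other contracts as given maximizes $\Psi$ in its own coordinate. This already forces a global optimum.

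**Lemma 2 (Traffic Offloading Profile).**

*(a) A profile $\boldsymbol x\in\mathcal X$ is socially optimal if and only if $x_n$ maximizes $\Psi(\cdot,\boldsymbol x_{-n})$ on $\mathcal X_n$ for every $n$.*

*(b) The quantity $\Delta_n(h,J)$ is nonincreasing in each entry of $(h,J)$. If $\boldsymbol x$ is socially optimal, it is nonnegative.*

### B. Payment Profile under the NBS

#### B.1) Sequential Bargaining

The MNO meets the APOs in the order $1,\dots,N$. A *plan* consists of a profile $\boldsymbol x\in\mathcal X$ and a real number $\pi_n(h)$ for every $n$ and every *history* $h\in\{0,1\}^{n-1}$. After history $h$, the plan assigns traffic $x_n$ and payoff $\pi_n(h)$ to APO $n$.

Write $I_{<n}=(I_1,\dots,I_{n-1})$. The MNO's payoff under record $I$ is the welfare less the payoffs of the APOs that agreed:

$$u(I)=\Psi(I\boldsymbol x)-\sum_{n=1}^N I_n\,\pi_n(I_{<n}).\tag{3}$$

For a shorter string $h$, put $u(h)=u(h,1,\dots,1)$. This is the MNO's final payoff if the plan is followed after $h$. The realized payoffs are $U^*=u(1,\dots,1)$ and $\pi_n^*=\pi_n(1,\dots,1)$.

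Consider Step $n$ after history $h$.

*1. Disagreement.* The APO receives $0$ and the MNO ends with $u(h,0)$.

*2. Agreement.* If the APO receives $v$ in place of $\pi_n(h)$, the MNO ends with $u(h,1)+\pi_n(h)-v$.

*3. Payoff gain.* The gains are $G_n(h)-v$ and $v$, where

$$G_n(h)=u(h,1)+\pi_n(h)-u(h,0).$$

*4. Bargaining solution.* By Lemma 1, the NBS is $v=\pi_n(h)$ exactly when $\pi_n(h)\ge0$ and

$$u(h,1)-u(h,0)=\pi_n(h).\tag{4}$$

**Definition 2 (Sequential NBS, S-NBS).** A plan is an S-NBS if it meets two conditions.

- **(P)** For every $n$ and $h$, the payoff $\pi_n(h)$ is the NBS of the problem above.
- **(T)** For every $n$, the realized contract $(x_n,\pi_n^*)$ remains an NBS when the pair may also choose its traffic $t\in\mathcal X_n$, with the other contracts fixed. The gains in this problem are $G_n(1,\dots,1)+\Psi(t,\boldsymbol x_{-n})-\Psi(\boldsymbol x)-v$ and $v$.

This is the solution concept of [1]. Condition (P) is the payment problem of its Section V-B, and condition (T) is the problem that defines the traffic in the proof of its Lemma 2. Appendix A discusses both conditions further.

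**Lemma 3 (Signed-Sum Identity).** *Fix any $\boldsymbol x\in\mathcal X$. The equations (4), taken over all $n$ and $h$, have exactly one solution. For every record $I$, it satisfies*

$$\Psi(I\boldsymbol x)=U^*+\sum_{k=1}^N(2I_k-1)\,\pi_k(I_{<k}),\tag{5}$$

*and it is given by*

$$\pi_n(h)=\frac1{2^{N-n+1}}\sum_{J\in\{0,1\}^{N-n}}\Delta_n(h,J).\tag{6}$$

The three lemmas give the main theorem of [1], together with its converse.

**Theorem 1 (Sequential Bargaining Solution).** *In the model of Section III, an S-NBS in the sense of Definition 2 exists. A plan is an S-NBS if and only if*

*(a) its traffic profile $\boldsymbol x$ is socially optimal, and*

*(b) its payoffs are given by (6).*

*In particular, for every $n\in\mathcal N$,*

$$\pi_n^*=\sum_{I_{n+1}=0}^1\cdots\sum_{I_N=0}^1\frac{\Delta_n\big((1,\dots,1),(I_{n+1},\dots,I_N)\big)}{2^{N-n+1}}.$$

There is thus exactly one S-NBS for each social optimum. In the properties below, one social optimum is held fixed.

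**Property 1 (Early-Mover Advantage).** *An APO's payoff does not decrease if it moves earlier while the other APOs keep their relative order.*

**Property 2 (Order Invariance).** *For every bargaining order, the MNO receives $U^*=2^{-N}\sum_I\Psi(I\boldsymbol x)$.*

#### B.2) Concurrent Bargaining

When all negotiations take place at once, a disagreement leaves the other contracts unchanged. The gains from an agreement $(t,v)$ with APO $n$ are then

$$\Psi(t,\boldsymbol x_{-n})-\Psi(0,\boldsymbol x_{-n})-v\qquad\text{and}\qquad v.$$

Contracts $(x_n,\pi_n^*)_{n\in\mathcal N}$ form a *C-NBS* if each is an NBS of its own problem.

**Theorem 2 (Concurrent Bargaining Solution).** *In the model of Section III, contracts form a C-NBS if and only if*

*(a) $\boldsymbol x$ is socially optimal, and*

*(b) $\pi_n^*=\frac12\big[\Psi(\boldsymbol x)-\Psi(0,\boldsymbol x_{-n})\big]$ for every $n$.*

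Each APO therefore receives what it would get in the last position of the sequential protocol.

## VI. Conclusions

The sequential payoff formula of [1] follows from one accounting identity, which holds for any welfare function. The convexity and differentiability assumptions serve only to show that bilateral optima are global and that the payoffs are nonnegative. An additive serving cost is not needed. The results concern negotiations that take the other APOs' traffic as given, and we have not addressed the separate results of [1] on APO grouping.

## Appendix

### (I) Model Discussion

#### A. Scope of the Solution Concept

These remarks explain Definition 2 and are not used in the proofs.

*1) Later agreements.* A plan ignores earlier payments and prescribes agreement after every history. Neither feature restricts the outcome. Fix a socially optimal $\boldsymbol x$. Allow each pair to condition on earlier payments, and let it disagree when no agreement gives both sides a nonnegative gain.

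By Lemma 1, the outcome of each negotiation is uniquely determined by the outcomes of the later ones. Two solutions therefore cannot have a last step at which they differ, so there is at most one. The plan of Theorem 1 is a solution, because earlier payments cancel from $G_n(h)$.

*2) Fixed traffic.* In [1], as here, a disagreement changes the later payments but not the later traffic, and each pair chooses its traffic with the other contracts fixed. One could instead let later contracts adapt to earlier traffic, with earlier pairs anticipating this. For an additive cost, $\Psi$ is a sum of one-variable functions, so the negotiations are independent and the two models give the same outcomes. For a strictly convex cost they can differ, as the next example shows.

### (II) Illustration and Example

#### B. An Example with Two APOs

Take $N=2$, $S_0=0$ and $C(b)=b+b^2/2$. For $n=1,2$, let $S_n=B_n=\theta_n=\phi_n=c_n=1$ and $w_n=2$, with $\xi_n$ uniform on $[0,1]$. Then $Q_n(t)=-t-t^2/2$ and

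$$\Psi(\boldsymbol x)=2x_1+2x_2-x_1^2-x_1x_2-x_2^2 .$$

The unique social optimum is $(2/3,2/3)$. Theorem 1 gives $\pi_1^*=3/9$, $\pi_2(1)=2/9$, $\pi_2(0)=4/9$ and $U^*=7/9$. Identity (5), multiplied by 9, reads as follows.

| Record $I$ | $9\,\Psi(I\boldsymbol x)$ | Signed sum |
|---|---|---|
| $(1,1)$ | $12$ | $7+3+2$ |
| $(1,0)$ | $8$ | $7+3-2$ |
| $(0,1)$ | $8$ | $7-3+4$ |
| $(0,0)$ | $0$ | $7-3-4$ |

Now consider the adaptive model of Appendix A. After $x_1=t$, the second pair chooses $x_2=(2-t)/2$, and the MNO keeps half of the joint gain $(2-t)^2/4$. The joint gain of the first pair is therefore

$$2t-t^2+\frac{(2-t)^2}{8}-\frac12=\frac32t-\frac78t^2 .$$

This is largest at $t=6/7$. The resulting traffic $(6/7,4/7)$ is not socially optimal, so Theorem 1(a) does not extend to the adaptive model.

### (III) Proofs

#### C. Proof for Lemma 1 in Section IV

The constraints are $0\le v\le g(t)$, so only points with $g(t)\ge0$ are feasible. For such $t$, the product

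$$(g(t)-v)\,v=g(t)^2/4-(v-g(t)/2)^2$$

has the unique maximizer $v=g(t)/2$. Its maximum $g(t)^2/4$ is strictly increasing in $g(t)\ge0$. ∎

#### D. Proof for Lemma 2 in Section V-A

(a) A global maximizer is optimal in each coordinate. Conversely, suppose that $\boldsymbol x$ is optimal in each coordinate, and let $\boldsymbol y\in\mathcal X$. Then $\partial_n\Psi(\boldsymbol x)(y_n-x_n)\le0$ for every $n$. By concavity,

$$\Psi(\boldsymbol y)\le\Psi(\boldsymbol x)+\sum_n\partial_n\Psi(\boldsymbol x)(y_n-x_n)\le\Psi(\boldsymbol x).$$

(b) Put $\beta=b((h,1,J)\boldsymbol x)$. By (1) and (2),

$$\Delta_n(h,J)=C(\beta+x_n/\theta_n)-C(\beta)+Q_n(x_n).$$

This is nondecreasing in $\beta$ because $C$ is convex, and $\beta$ is nonincreasing in each entry of $(h,J)$. The least value thus occurs when all entries are 1. It equals $\Psi(\boldsymbol x)-\Psi(0,\boldsymbol x_{-n})$, which is nonnegative at a social optimum. ∎

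#### E. Proof for Lemma 3 in Section V-B

Suppose that (4) holds, and fix a record $I$. Since $u(I_{<k})=u(I_{<k},1)$, the difference $u(I_{<k})-u(I_{<k},I_k)$ is $0$ if $I_k=1$ and is $\pi_k(I_{<k})$ if $I_k=0$. These differences telescope to

$$U^*-u(I)=\sum_{k=1}^N(1-I_k)\,\pi_k(I_{<k}).$$

Substituting (3) gives (5).

Next, subtract (5) at $I=(h,0,J)$ from (5) at $I=(h,1,J)$, and sum over the $2^{N-n}$ values of $J$.

- The constant $U^*$ and the terms with $k<n$ cancel.
- The term with $k=n$ contributes $2\pi_n(h)$ for each $J$.
- Each term with $k>n$ sums to zero, because flipping $I_k$ reverses $2I_k-1$ and leaves $I_{<k}$ unchanged.

Hence $\sum_J\Delta_n(h,J)=2^{N-n+1}\pi_n(h)$, which is (6).

For existence, note that (4) is a linear system with one equation for each unknown $\pi_n(h)$, and that $\Psi$ enters only its constant terms. The calculation above used no property of $\Psi$. Applied with $\Psi\equiv0$, it shows that the homogeneous system has only the zero solution. The coefficient matrix is therefore invertible. ∎

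#### F. Proof for Theorem 1 in Section V-B

By Lemma 1, condition (P) says that (4) holds and that all $\pi_n(h)$ are nonnegative. Given (P), the same lemma shows that (T) holds exactly when each $x_n$ maximizes $\Psi(\cdot,\boldsymbol x_{-n})$.

By Lemmas 2(a) and 3, a plan is thus an S-NBS exactly when (a) and (b) hold and its payoffs $\pi_n(h)$ are nonnegative. By Lemma 2(b), nonnegativity follows from (a) and (b). Since a social optimum exists, so does an S-NBS. ∎

#### G. Proofs for Properties 1 and 2 in Section V-B

By (6), an APO receives half of its expected marginal welfare when its predecessors' indicators equal 1 and its successors' indicators are independent fair bits. Moving earlier replaces some of the ones by fair bits. By Lemma 2(b), this cannot lower the expectation, which proves Property 1.

For Property 2, average (5) over all records. Every signed term averages to zero, and the resulting expression for $U^*$ does not involve the order. ∎

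#### H. Proof for Theorem 2 in Section V-B

For each $n$, apply Lemma 1 to $g(t)=\Psi(t,\boldsymbol x_{-n})-\Psi(0,\boldsymbol x_{-n})$, whose maximum is at least $g(0)=0$. The contracts form a C-NBS exactly when (b) holds and $\boldsymbol x$ is optimal in each coordinate. By Lemma 2(a), the latter condition is (a). ∎
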